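# Risk estimation from noisy losses: optimal concentration bounds for nested simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a risk measure can be estimated when the loss is never observed, and each scenario can only be evaluated by noisy simulation. For every coherent risk measure and every distortion risk measure, $n$ noisy evaluations in total give the smallest error attainable from $n$ exact samples, up to logarithmic factors and at every confidence level. Corresponding results hold for convex risk measures, cumulative prospect theory (CPT) and rank-dependent expected utility (RDEU). The noise only needs a bounded variance. The loss needs no density and, for coherent and distortion measures, may be heavy-tailed. Wasserstein continuity does not explain these results: the worst-case rate for Wasserstein-Lipschitz risk measures is exactly $n^{-1/3}$, against $n^{-1/2}$ with exact samples. For distortion measures, adaptive allocation of the simulation effort is shown to be necessary.

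## 1 Introduction

Concentration bounds for risk estimates usually start from i.i.d. samples of the loss. In many applications such samples do not exist. The loss of a portfolio in a market scenario, or the cost of a policy in a random environment, is itself an expectation that must be computed by an inner simulation. The relevant sample size is then the total number $n$ of inner draws.

Prashanth and Bhat (2022) unified the case of exact samples. They call a risk measure type T1 if
$$|\rho(F)-\rho(G)|\le L\,W_1(F,G)^\kappa ,\qquad \kappa\in(0,1],\tag{1}$$
and they treat CPT through a truncated variant of (1). Concentration in the Wasserstein distance $W_1$ then gives the rate $n^{-\kappa/2}$. With noisy losses, the same argument applied to $\sqrt n$ scenarios with $\sqrt n$ draws each gives only $n^{-\kappa/4}$. We determine how much of this deterioration is unavoidable.

Our results are as follows.

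1. One non-adaptive estimate of the loss distribution attains the optimal *exact-sample* error for all coherent risk measures simultaneously, up to logarithms. For general convex risk measures, the benchmark is the exact-sample problem on an interval twice as long.
2. An adaptive estimator does the same for each distortion risk measure, with no condition on the weight function, and for CPT and RDEU. With the Tversky–Kahneman weights, the rate is $n^{-1/2}$ up to logarithms.
3. For coherent and distortion measures, these results extend to sub-Gaussian, sub-exponential and heavy-tailed nonnegative losses. This includes a heavy-tailed concentration bound for CPT, a case that Prashanth and Bhat left open for exact samples.
4. The worst-case rate over the class T1 is exactly $n^{-\kappa/3}$. For $\kappa=1$, it is attained by a risk measure that satisfies every axiom of coherence except subadditivity.
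5. For some distortion with a Lipschitz weight, every non-adaptive method has error at least $n^{-1/3}$ up to logarithms. This includes ordinary multilevel Monte Carlo.

*Related work.* Gordy and Juneja (2010) analyzed equal inner sample sizes under smoothness assumptions, and Broadie et al. (2011) introduced sequential allocation. Multilevel Monte Carlo (Giles, 2008) gives nearly parametric rates for expectations of functions of the loss (Bujok et al., 2015). Giles and Haji-Ali (2019) combined it with adaptive inner sampling to treat loss probabilities, value-at-risk and conditional value-at-risk (CVaR), assuming a bounded density near the threshold. Theirs is the closest earlier work, and our "probe" is a density-free version of their estimator. Xu and Wang (2026) and arXiv:2612.06986 continue this line, and arXiv:2612.50848 gives adaptive lower bounds for expectations of convex functions. These papers treat a single expectation, or a quantity obtained from one by scalar minimization or root finding. We know of no earlier optimal nested bound for general convex or rank-dependent risk measures.

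Wang et al. (2022) view the problem as an infinite-armed bandit, and report slower than parametric rates for the median and the trimmed mean. We do not use their bounds. In our model the trimmed mean, a linear combination of two CVaRs, has the parametric rate up to logarithms. For exact samples, see Bartl and Tangpi (2020) and Bartl and Eckstein (2024).

Several tools are borrowed. The Hellinger modulus is due to Donoho and Liu (1991). Our randomized tree sum follows Knuth (1975) and Rhee and Glynn (2015). The lower bounds use codes of large dual distance, as in property testing (Ben-Sasson et al., 2005), and moment matching (Lepski et al., 1999).

Section 2 describes the model, Section 3 the risk measures and estimators, and Section 4 tabulates the results. Sections 5 and 6 give the concentration bounds, and Section 7 shows their limits. Section 8 contains the proofs, and Section 9 concludes.

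## 2 Nested sampling and the Hellinger modulus

Throughout, $C$ and $c$ are positive universal constants, $\bar F=1-F$, $n\ge3$, $0<\delta<1/16$, and
$$r=\sqrt{\frac{\log(1/\delta)}{4n}}\le 1 .$$
We write $\mathcal P_1$ and $\mathcal P_2$ for the sets of laws on $[0,1]$ and $[0,2]$.

### 2.1 The sampling model

Scenarios are i.i.d., and each has a loss $X$ with law $F$. Given the scenario, the simulator returns i.i.d. *draws* with mean $X$ and variance at most $1$. Their law is otherwise unknown and may depend on the scenario.

A procedure with budget $n$ makes at most $n$ draws and observes nothing else. Before each draw, it chooses a new scenario or an earlier one, using past observations and its own randomness. It is *non-adaptive* if the number of draws for each scenario is chosen before any draw is seen. The *Gaussian simulator* returns $X$ plus independent standard normal noise.

### 2.2 The exact-sample benchmark

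Let $d(F,G)=\arccos\int\sqrt{dF\,dG}$ be the Hellinger angle. For a class $\mathcal P$ of laws, define
$$\omega_\rho(t;\mathcal P)=\sup\{|\rho(F)-\rho(G)|:\ F,G\in\mathcal P,\ d(F,G)\le t\}.$$
Between Bernoulli laws, $d=|\arcsin\sqrt p-\arcsin\sqrt q|$. The great-circle arc between the square-root densities of two laws on an interval consists of laws on that interval. Hence the modulus $\omega$ over $\mathcal P_1$ or $\mathcal P_2$ is subadditive, and
$$\omega(t)\le(1+t/s)\,\omega(s)\qquad(s,t>0).\tag{2}$$

**Lemma 1.** If $\epsilon<\omega_\rho(r;\mathcal P)/2$, then every estimator based on $n$ exact samples satisfies $\sup_{F\in\mathcal P}\mathbb P(|\hat\rho-\rho(F)|>\epsilon)>\delta$.

*Proof.* See Section 8.1.

### 2.3 Brackets

Fix an integer $J\ge1$, and put $h=2^{-J}$ and $\mathbb G=2^{-J-1}\mathbb Z\cap[0,1]$.

**Lemma 2.** Let $f:\mathbb R\to[0,1]$ be 1-Lipschitz. One can attach to each scenario nested intervals
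$$[0,1]=B_0\supset B_1\supset\dots\supset B_J,\qquad B_l=[Y_l,\,Y_l+2^{-l}],\quad Y_l\in\mathbb G,$$
such that computing $B_l$ from $B_{l-1}$ takes at most $CJ4^l$ draws, and $\mathbb P(f(X)\notin B_J)\le h^2$.

*Proof.* See Section 8.1.

The estimators in Section 3 use the simulator only through these brackets. We describe them for $X\in[0,1]$, but they apply equally to any such $f(X)$.

## 3 Risk measures and estimators

### 3.1 Convex risk measures

A *convex risk measure* is a law-invariant, nondecreasing, convex and cash-additive functional on the bounded random variables of an atomless standard probability space. It is *coherent* if it is also positively homogeneous. Optimized certainty equivalents and shortfall risks with convex loss functions are convex risk measures. We index CVaR by its tail probability:
$$\mathrm{CVaR}_p(F)=\min_t\Big\{t+\frac1p\int_t^\infty\bar F(x)\,dx\Big\},\qquad p\in(0,1].$$

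Let $\Lambda=\lceil CJ\log(1/\delta)\rceil$. For each $l=1,\dots,J$, take $\Lambda4^{J-l}$ new scenarios and compute their brackets up to level $l$. For $s\le t$ in $\mathbb G$, let $\hat\mu_l(s,t)$ be the average length of $[Y_{l-1},Y_l]\cap[s,t]$ over these scenarios, and put $\hat M_k=\sum_{l\le k}\hat\mu_l$.

For $p\in[h^2,1]$, let $k(p)$ be the largest integer $k$ with $2^kh\le\sqrt p$, and set
$$\hat c_p=\min_{t\in\mathbb G}\big\{t+\hat M_{k(p)}(t,1)/p\big\}.$$
The estimate $\hat F$ is any law on $[0,1]$ such that
$$|\mathrm{CVaR}_p(\hat F)-\hat c_p|\le(2J+9)h/\sqrt p\qquad\text{for all }p\in[h^2,1].\tag{3}$$
If there is none, $\hat F$ is arbitrary. The search may be restricted to any class known to contain $F$. We take the largest $J$ that the budget allows.

### 3.2 Rank-additive risk measures

We call $\rho$ *rank-additive* if, for a bounded measurable function $\varphi$,
$$\rho(F)=\int_0^1\varphi(x,\bar F(x))\,dx .\tag{4}$$
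A *distortion risk measure* has $\varphi(x,p)=w(p)$, with $w$ nondecreasing, $w(0)=0$ and $w(1)=1$. This includes spectral risk measures with unbounded spectra.

CPT with reference point $1/2$ and value function $u$ has $\varphi=u'(x)w^+(p)$ for $x>1/2$, and $\varphi=-u'(x)w^-(1-p)$ for $x<1/2$. RDEU is a special case. The modulus
$$\omega_\varphi(t)=\sup\big\{|\varphi(x,p)-\varphi(x,q)|:\ x\in[0,1],\ |\arcsin\sqrt p-\arcsin\sqrt q|\le t\big\}$$
also satisfies (2).

Write $\varphi(x,p)=\varphi(x,p\wedge\frac12)+\varphi(x,p\vee\frac12)-\varphi(x,\frac12)$, and replace $X$ by $1-X$ in the second term. It then suffices to estimate two quantities of the form
$$T=\int_0^1\Phi\Big(x,\sqrt{\bar F(x)}\Big)dx,\qquad|\Phi(x,s)-\Phi(x,s')|\le2\omega_\varphi(|s-s'|)\quad(s,s'\ge0).\tag{5}$$
For the first term, for instance, $\Phi(x,s)=\varphi(x,s^2\wedge\frac12)$.

Estimating all of $\bar F$ is too expensive (see Theorem 8). We instead locate its graph over a few random intervals, favoring those near which it drops steeply.

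**Cells.** A *cell* of depth $j\le J$ is a dyadic interval $I=[x_I,x_I+2^{-j})\subset[0,1)$. Its parent is denoted $I^-$. A scenario is *above* $I$ if $Y_j\ge x_I+2^{-j}$, *below* $I$ if $Y_j+2^{-j}\le x_I$, and *undecided* otherwise. Subcells inherit the first two properties. Put
$$a(I)=\mathbb P(\text{above }I),\qquad b(I)=\mathbb P(\text{not below }I).$$
At the root, $a=0$ and $b=1$, and we use these values as estimates.

**Probes.** Let $I_0\supset\dots\supset I_j=I$ be the ancestors of $I$. A *$k$-trial* takes a new scenario and computes $B_1,\dots,B_k$ in turn. It stops early at level $l$ if the scenario is above or below $I_l$. Computing $B_l$ counts as $4^l$ units of work.

To *probe* $I$, run $k$-trials for each $k=1,\dots,j$ until their total work first reaches $A4^j$. Here $A=CJ^3$ is fixed in Section 8.2. Let $\hat d_k$ be the fraction of $k$-trials that are above $I_k$ but not above $I_{k-1}$. Let $\hat m$ be the fraction of $j$-trials that are undecided for $I$. The probe returns
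$$\hat a(I)=\textstyle\sum_k\hat d_k,\qquad\hat b(I)=\hat a(I)+\hat m .$$

**The random tree.** Set $\hat H=\pi=1$ at the root. For a cell of depth $j\ge1$, set
$$\hat H(I)=\max\Big\{\sqrt{\hat b(I)}-\sqrt{\hat a(I)},\ \tfrac12\hat H(I^-)\Big\},\qquad\pi(I)=\min\big\{\pi(I^-),\,4^{J-j}\hat H(I)\big\}.$$
The root is *active*. For each active cell $I$ of depth less than $J$, probe both children. Then activate each child $I'$ independently with probability $\pi(I')/\pi(I)$.

Let $g(I)=\int_I\Phi(x,\sqrt{\hat a(I)})\,dx$, and let $\Delta(I)$ be the sum of $g$ over the two children minus $g(I)$. The estimate is
$$\hat T=g(\text{root})+\sum_{I\text{ active, depth}<J}\frac{\Delta(I)}{\pi(I)} .\tag{6}$$
A run that would exceed its budget is stopped and returns $0$. The final estimate $\hat\rho$ is the median of $\lceil8\log(1/\delta)\rceil$ independent estimates of (4), which share the budget equally.

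## 4 Map of the results

The table gives minimax errors for losses in $[0,1]$ at a fixed confidence level, with $\omega=\omega_\rho(n^{-1/2};\mathcal P_1)$. Starred entries hold up to logarithmic factors.

| Risk measure | Exact samples | Nested, non-adaptive | Nested, adaptive | Reference |
|---|---|---|---|---|
| Each coherent measure | $\omega$ \* | $\omega$ \* | $\omega$ \* | Theorem 4 |
| Each distortion, CPT, RDEU | $\omega$ \* | can be larger | $\omega$ \* | Corollary 6 |
| Worst Lipschitz distortion | $n^{-1/2}$ | $n^{-1/3}$ \* | $n^{-1/2}$ \* | Theorems 5, 8, 9 |
| Worst T1 measure, $\kappa=1$ | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/3}$ | Theorem 8 |

## 5 Concentration bounds for distributions with bounded support

All bounds in this section hold with budget $n$, for every $F\in\mathcal P_1$ and every simulator.

### 5.1 Bounds for convex risk measures

**Proposition 3.** With probability at least $1-\delta$, the non-adaptive estimate $\hat F$ satisfies
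$$\sup_{0<p\le1}\sqrt p\,\big|\mathrm{CVaR}_p(\hat F)-\mathrm{CVaR}_p(F)\big|\le Cr\log^{5/2}n .$$

**Theorem 4.** With probability at least $1-\delta$, simultaneously for all convex risk measures $\rho$,
$$|\rho(\hat F)-\rho(F)|\le C\,\omega_\rho(r;\mathcal P_2)\log^{7/2}n .$$
For coherent $\rho$, we have $\omega_\rho(r;\mathcal P_2)=2\omega_\rho(r;\mathcal P_1)$.

*Proofs.* See Section 8.2.

### 5.2 Bounds for rank-additive risk measures

**Theorem 5.** For every $\rho$ of the form (4), the estimator of Section 3.2 satisfies
$$\mathbb P\Big(|\hat\rho-\rho(F)|>C\,\omega_\varphi(r)\log^{9/2}n\Big)\le\delta .$$

Let $\mathcal E_{\rm exact}$ and $\mathcal E_{\rm nested}$ be the infima of the errors that can be guaranteed over $\mathcal P_1$ with probability $1-\delta$, from $n$ exact samples and from $n$ noisy draws respectively.

**Corollary 6.** For every coherent risk measure and every distortion risk measure,
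$$\tfrac12\omega_\rho(r;\mathcal P_1)\le\mathcal E_{\rm exact}\le\mathcal E_{\rm nested}\le C\,\omega_\rho(r;\mathcal P_1)\log^{9/2}n .$$
The same holds for CPT and RDEU with $0<u_{\min}\le u'\le u_{\max}$, with $C$ multiplied by $u_{\max}/u_{\min}$.

*Proofs.* See Section 8.2.

For example, the Tversky–Kahneman weights are $w(p)=p^\alpha/(p^\alpha+(1-p)^\alpha)^{1/\alpha}$ with $\alpha=0.61$ and $0.69$. Since $\alpha>1/2$, the function $\theta\mapsto w(\sin^2\theta)$ is Lipschitz, so the error is $r$ up to logarithms. The Wasserstein bound gives $n^{-0.305}$, even from exact samples.

## 6 Concentration bounds for unbounded distributions

Let $\psi:[0,\infty)\to[0,1]$ be nonincreasing and right-continuous, with $\psi=1$ on $[0,1)$ and $\psi(x)\le M/x$. Let $\mathcal P_\psi$ be the set of laws on $[0,\infty)$ with $\bar F\le\psi$. Suitable choices of $\psi$ give sub-Gaussian, sub-exponential and polynomial tails. We extend a risk measure by $\rho(X)=\sup_t\rho(X\wedge t)$.

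**Theorem 7.** Let $\rho$ be a coherent or distortion risk measure that is finite on $\mathcal P_\psi$. There is a procedure with budget $n$ such that, for all $F\in\mathcal P_\psi$ and all simulators,
$$\mathbb P\Big(|\hat\rho-\rho(F)|>C\,\omega_\rho(r;\mathcal P_\psi)\log^7(Mn)\Big)\le\delta .$$

*Proof.* See Section 8.3.

By Lemma 1, this bound is optimal up to the logarithm, even for exact samples.

As an illustration, let $w$ be $\alpha$-Hölder and $\psi=1\wedge x^{-\beta}$, with $\alpha\beta>1$. If $d(F,G)\le r$, then $|\sqrt{\bar F}-\sqrt{\bar G}|\le r$, and so $|\bar F-\bar G|\le\min\{\psi,2r\sqrt\psi\}$. Integrating the $\alpha$-th power gives the error
$$\big(\log(1/\delta)/n\big)^{\min\{\alpha/2,\ \alpha-1/\beta\}},$$
up to logarithms and constants depending on $w,\alpha,\beta$. CPT with Lipschitz utilities follows by treating gains and losses separately.

## 7 Limits of Wasserstein continuity and of non-adaptive sampling

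**Theorem 8.**

(a) There is a non-adaptive estimate with $\mathbb E\,W_1(\hat F,F)\le Cn^{-1/3}$ for all $F\in\mathcal P_1$. Hence $\mathbb E|\rho(\hat F)-\rho(F)|\le CLn^{-\kappa/3}$ under (1).

(b) For each $\kappa\in(0,1]$, there is a $\rho$ satisfying (1) with $L=2$ such that, for every $n$ and every procedure using the Gaussian simulator,
$$\sup_{F\in\mathcal P_1}\mathbb P\big(|\hat\rho-\rho(F)|\ge cn^{-\kappa/3}\big)\ge0.4 .$$
For $\kappa=1$, $\rho$ can be taken monotone, cash-additive and positively homogeneous.

Part (a) is a routine multilevel calculation (compare Giles et al., 2015), included to show that (b) is sharp.

**Theorem 9.** There is a distortion risk measure with a 2-Lipschitz weight such that, for all large $n$, every non-adaptive procedure using the Gaussian simulator satisfies
$$\sup_{F\in\mathcal P_1}\mathbb P\big(|\hat\rho-\rho(F)|\ge cn^{-1/3}\log^{-3}n\big)\ge0.4 .$$

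*Proofs.* See Section 8.4.

## 8 Proofs

We use Bernstein's inequality in the following form. If $\hat\mu$ is the average of $N$ i.i.d. variables in $[0,b]$ with mean $\mu$, then with probability at least $1-2e^{-\Lambda}$,
$$|\hat\mu-\mu|\le\sqrt{2\mu v}+v,\qquad v=b\Lambda/N.\tag{7}$$

### 8.1 Proofs of the claims in Section 2

**Proof of Lemma 1.** Choose $F,G\in\mathcal P$ with $d(F,G)\le r$ and $|\rho(F)-\rho(G)|>2\epsilon$. By Le Cam's inequality, the two error probabilities sum to at least
$$\tfrac12\cos^{2n}r\ge\tfrac12e^{-2nr^2}=\tfrac12\sqrt\delta>2\delta.\qquad\blacksquare$$

**Proof of Lemma 2.** By Chebyshev's inequality, an average of $4^{l+3}$ draws is within $2^{-l-2}$ of $X$ with probability at least $3/4$. The median of $CJ$ such averages therefore fails to be this close with probability at most $h^2/J$. Let $y$ be the value of $f$ at this median.

The set $[y-2^{-l-2},y+2^{-l-2}]\cap B_{l-1}$ lies in the left, middle or right half of $B_{l-1}$. Take that half as $B_l$. If no median fails, every $B_l$ contains $f(X)$. $\blacksquare$

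### 8.2 Proofs of the claims in Section 5

If the budget does not allow $J=1$, then $r\ge c$. All the upper bounds then hold for the plug-in of any fixed law, by (2). So we assume $J\ge1$.

#### Proof of Proposition 3

The estimator makes at most $CJ^34^J\log(1/\delta)$ draws, so the largest admissible $J$ has $h\le Cr\log^{3/2}n$.

Let $\mu_l=\mathbb E\hat\mu_l$, and let $G_k$ be the law of $Y_k$. Since $0=Y_0\le Y_1\le\cdots$, we have
$$M_k(s,t):=\sum_{l\le k}\mu_l(s,t)=\int_s^t\bar G_k(x)\,dx .$$
Also $Y_l-Y_{l-1}\le2^{-l}$. By a union bound, with probability at least $1-\delta$, inequality (7) holds for every $\hat\mu_l(s,t)$ with $v_l=2^lh^2$. We work on this event.

Fix $p\in[h^2,1]$ and $k=k(p)$, so that $\sum_{l\le k}v_l\le2h\sqrt p$. Let $q$ be the smallest point of $\mathbb G$ with $\bar G_k(q)\le2p$.

For a grid point $t\ge q$ and $l\le k$, we have $\mu_l(t,1)\le2^{-l}\,\mathbb P(Y_l>t)\le2^{1-l}p$. Hence
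$$|\hat M_k(t,1)-M_k(t,1)|\le(2J+2)h\sqrt p .$$
The minimum defining $\mathrm{CVaR}_p(G_k)$ is attained at such a point.

For a grid point $t<q$, we have $\bar G_k>2p$ on $[t,q)$. Inequality (7) implies $\hat\mu_l\ge\mu_l/2-2v_l$, so
$$\hat M_k(t,q)\ge p(q-t)-4h\sqrt p.$$
Thus the objective defining $\hat c_p$ at $t$ is at least its value at $q$ minus $4h/\sqrt p$. The two cases together give
$$|\hat c_p-\mathrm{CVaR}_p(G_k)|\le(2J+6)h/\sqrt p .$$

Finally, $|X-Y_k|\le2^{-k}+\mathbb 1\{X\notin B_J\}$, and therefore
$$|\mathrm{CVaR}_p(F)-\mathrm{CVaR}_p(G_k)|\le2^{-k}+h^2/p\le3h/\sqrt p.$$
So $F$ itself satisfies (3), and the CVaRs of $\hat F$ and $F$ differ by at most $(4J+18)h/\sqrt p$. For $p<h^2$ this bound exceeds $1$ and holds trivially. $\blacksquare$

#### Proof of Theorem 4

We use two standard facts (Föllmer and Schied, 2016, Chapters 2 and 4; Jouini et al., 2006). CVaR is additive for comonotone variables. If $\mathrm{CVaR}_p(V)\le\mathrm{CVaR}_p(V')$ for all $p$, then $\rho(V)\le\rho(V')$ for every law-invariant convex risk measure.

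Let $\gamma$ be the bound in Proposition 3. Let $K$ be the largest nonnegative integer with $2^{-K-1}\ge\gamma$, or $K=0$ if there is none. Then $2^{-K}\le4\gamma$ and $K\le C\log n$.

Let $U$ be uniform on $(0,1)$, and realize $X\sim F$ as a nonincreasing function of $U$. Define
$$V=\sum_{k=0}^Kc_k\mathbb 1\{U\le4^{-k}\},\qquad c_0=2^{-K},\quad c_k=2^{k-1-K}\ (k\ge1).\tag{8}$$
The $c_k$ sum to $1$. For $p\le4^{-K}$, we have $\mathrm{CVaR}_p(V)=1$. For $4^{-k-1}<p\le4^{-k}$ with $k<K$, we have $\mathrm{CVaR}_p(V)\ge2^{k-K}\ge\gamma/\sqrt p$. Hence, on the event of Proposition 3,
$$\mathrm{CVaR}_p(\hat F)\le\mathrm{CVaR}_p(F)+\mathrm{CVaR}_p(V)=\mathrm{CVaR}_p(X+V)\quad\text{for all }p.\tag{9}$$
By convexity,
$$\rho(\hat F)\le\rho(X+V)\le\sum_kc_k\,\rho\big(X+\mathbb 1\{U\le4^{-k}\}\big).$$
The $k$-th law on the right lies in $\mathcal P_2$ and shares mass $1-4^{-k}$ with $F$. Its angle to $F$ is therefore at most $\arccos(1-4^{-k})\le2^{1-k}$. Subadditivity gives
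$$\rho(\hat F)-\rho(F)\le\sum_kc_k\,\omega_\rho(2^{1-k};\mathcal P_2)\le(K+2)\,\omega_\rho(2^{-K};\mathcal P_2).\tag{10}$$
Interchange $F$ and $\hat F$, and apply (2). The last claim of the theorem follows by scaling. $\blacksquare$

#### Proof of Theorem 5

**Step 1: heights.** Put $\nu(I)=\sqrt{b(I)}-\sqrt{a(I)}$. Define the *height* of a cell by $H(\text{root})=1$ and $H(I)=\max\{\nu(I),\frac12H(I^-)\}$. Equivalently,
$$H(I)=\max_{I'\supseteq I}\nu(I')\,|I|/|I'| .$$
The intervals $[\sqrt a,\sqrt b]$ are nested along each branch, so
$$|I|\le H(I)\le H(I^-)\le2H(I).\tag{11}$$

Suppose $I'$ has the same depth as $I$ and lies at least two positions to its right. A scenario that is not below $I'$ is above $I$, so $b(I')\le a(I)$. At each depth, the intervals $[\sqrt a,\sqrt b]$ of the even cells therefore have disjoint interiors, as do those of the odd cells. Hence the values of $\nu$ over the descendants of $I$ at one depth sum to at most $2\nu(I)$.

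For a descendant $I''$ of $I$,
$$H(I'')\le H(I)\frac{|I''|}{|I|}+\sum_{I\supsetneq I'\supseteq I''}\nu(I')\frac{|I''|}{|I'|}.$$
Summing over the descendants at any one depth $k$ gives
$$\sum_{I''\subseteq I,\ \text{depth }k}H(I'')\le H(I)+2J\nu(I)\le3J\,H(I).\tag{12}$$

**Step 2: accuracy of the probes.** Let $\eta=1/320$, $\Lambda=CJ$ and $A=16J^2\Lambda/\eta^2$. A probe at depth $j$ makes at most $CJ^54^j$ draws. For the analysis, imagine that all cells have been probed in advance. We claim that, with probability at least $0.99$, every cell satisfies
$$\big|\sqrt{\hat a(I)}-\sqrt{a(I)}\big|\le H(I)/4,\qquad\big|\sqrt{\hat b(I)}-\sqrt{b(I)}\big|\le H(I)/4.\tag{13}$$

Fix $I$ of depth $j\ge1$, and write $H=H(I)$ and $\sigma=\sqrt{a(I)}$. Use the subscript $k$ for quantities attached to the ancestor $I_k$. Put $m_k=b_k-a_k$ and $d_k=a_k-a_{k-1}$. Since $a_k\le\sigma^2$ and $\nu_k\le2^{j-k}H$,
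$$m_k\le2\sigma\nu_k+\nu_k^2,\qquad d_k\le2\sigma\nu_{k-1}\le4\sigma H2^{j-k},\qquad\sum_kd_k=\sigma^2.$$
The work of a $k$-trial lies in $[4,\,2\cdot4^j]$, and its mean is
$$W_k=\sum_{l<k}4^{l+1}m_l\le8\cdot4^j\big(\sigma H2^{k-j}+JH^2\big).$$

By the Chernoff bound, the first $\lfloor A4^j/(2W_k)\rfloor$ trials reach work $A4^j$ with probability at most $e^{-A/12}$. Outside this event, the number of $k$-trials lies between $A4^j/(2W_k)$ and $A4^j$.

Because this number is random, we apply (7) to every sample size up to $A4^j$. We then take a union bound over sample sizes, levels and cells. The total failure probability is at most $0.01$ if the constant in $\Lambda$ is large. On the remaining event, $\hat d_k$ satisfies (7) with
$$v_k=\frac{\eta^2}{J^2}\big(\sigma H2^{k-j}+JH^2\big),$$
and $\hat m$ satisfies it with $v_j$.

The bounds on $d_k$ give
$$\sqrt{2d_kv_k}\le\frac{\eta H}J\big(3\sigma+\sqrt{2Jd_k}\big).$$
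Also $\sum_k\sqrt{d_k}\le\sigma\sqrt J$ and $\sum_kv_k\le\eta^2(2\sigma H+H^2)$. Hence $|\hat a-a|\le7\eta H(\sigma+H)$.

Next, $m_j\le2H(\sigma+H)$ and $v_j\le\eta^2H(\sigma+H)$, so $|\hat m-m_j|\le3\eta H(\sigma+H)$.

Thus $\hat a$ and $\hat b$ each have error at most $E=10\eta H(\sigma+H)$. Since $b\ge a=\sigma^2$, their square roots have error at most $\min\{E/\sigma,\sqrt E\}$. This is at most $20\eta H$ if $\sigma\ge H$, and at most $\sqrt{20\eta}\,H=H/4$ otherwise. This proves (13).

From now on, condition on probes satisfying (13). Induction on the depth gives $|\hat H(I)-H(I)|\le H(I)/2$. By (11), $\hat H(I)\le3\hat H(I^-)$, and therefore
$$\pi(I)=\min\{1,\,4^{J-j}\hat H(I)\}.\tag{14}$$

**Step 3: bias.** Put $\lambda=2\omega_\varphi(h)/h$. By (2) and (5),
$$|\Phi(x,s)-\Phi(x,s')|\le\lambda(|s-s'|+h).\tag{15}$$
A cell $I$ is active with probability $\pi(I)$. So the conditional mean of (6) telescopes to $T^*=\sum_{\text{depth }J}g(I)$.

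Let $\theta(x)=\sqrt{\mathbb P(Y_J>x)}$. For $x\in I$, we have $\sqrt{a(I)}\le\theta(x)\le\sqrt{b(I)}$, and hence $|\sqrt{\hat a(I)}-\theta(x)|\le\frac54H(I)$. Lemma 2 gives
$$\theta(x)-h\le\sqrt{\bar F(x)}\le\theta(x-h)+h,$$
so $\int_0^1|\sqrt{\bar F}-\theta|\,dx\le2h$. Using (15), and (12) at the root, we obtain $|T^*-T|\le CJ\lambda h$.

**Step 4: variance.** Let $\chi_I$ indicate that $I$ is active, and put
$$S(I)=\sum_{I''\subseteq I,\ \text{depth }J}g(I'')-g(I).$$
Rearranging (6) gives
$$\hat T-T^*=\sum_{1\le\text{depth}(I)<J}\Big(\frac{\chi_I}{\pi(I)}-\frac{\chi_{I^-}}{\pi(I^-)}\Big)S(I).$$
In breadth-first order, these terms are martingale differences. The factor in parentheses has second moment $1/\pi(I)-1/\pi(I^-)$. This vanishes if $\pi(I)=1$, so by (14) it is always at most $2\cdot4^{j-J}/H(I)$.

For $I''\subseteq I$, (11) and (13) give $|\sqrt{\hat a(I'')}-\sqrt{\hat a(I)}|\le\frac32H(I)$. Since $h\le H(I)$, (15) yields $|S(I)|\le\frac52\lambda2^{-j}H(I)$. By (12),
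$$\operatorname{Var}\hat T\le C\lambda^2h^2\sum_IH(I)\le CJ^2\lambda^2h^2 .$$

**Step 5: cost.** By (12) and (14), the expected number of draws actually made is at most
$$\sum_I\pi(I)\,CJ^54^j\le CJ^54^J\sum_IH(I)\le CJ^74^J .$$
Take the largest $J$ for which $100$ times this bound fits the budget of one run. Then $h\le Cr\log^{7/2}n$.

By the Markov and Chebyshev inequalities, with probability at least $0.97$ the probes satisfy (13), the run is not stopped, and
$$|\hat T-T|\le CJ\omega_\varphi(h)\le C\omega_\varphi(r)\log^{9/2}n.$$
Each estimate of (4) uses two runs, so it is accurate with probability above $3/4$. By Hoeffding's inequality, the median fails with probability at most $\delta$. $\blacksquare$

#### Proof of Corollary 6

The first inequality is Lemma 1. The second holds because a noiseless simulator is admissible. For coherent measures, the third is Theorem 4.

For distortions, laws on $\{0,1\}$ show that $\omega_\varphi\le\omega_\rho$. For CPT, laws on $\{\frac12,1\}$ and on $\{0,\frac12\}$ show that $\omega_\varphi\le2(u_{\max}/u_{\min})\,\omega_\rho$. Now apply Theorem 5. $\blacksquare$

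### 8.3 Proof of Theorem 7

Write $\omega=\omega_\rho(r;\mathcal P_\psi)$. Let $S\ge0$ be the least integer with $\psi(2^S)\le\sin^2r$, so that $S\le C\log(Mn)$.

The law with survival function $\psi\wedge\sin^2r$ belongs to $\mathcal P_\psi$, is within angle $r$ of the point mass at $0$, and stochastically dominates $(X-2^S)^+$. By comonotone additivity or subadditivity,
$$0\le\rho(X)-\rho(X\wedge2^S)\le\omega.$$

Now write $X\wedge2^S=\sum_{s=0}^Sa_sf_s(X)$, where $a_0=1$, $f_0(x)=x^+\wedge1$, and
$$a_s=2^{s-1},\qquad f_s(x)=(x/a_s-1)^+\wedge1\qquad(s\ge1).$$
Each $f_s$ is 1-Lipschitz. Also $\mathbb P(f_s(X)>0)\le p_s$, where $p_0=1$ and $p_s=\psi(a_s)$ for $s\ge1$.

Let $w(q)$ be the risk of a Bernoulli$(q)$ variable. Put $\varphi_s(x,q)=a_sw(q\wedge p_s)$ and $\omega_s=\omega_{\varphi_s}$. For $q\le p_s$, the law of $a_s$ times a Bernoulli$(q)$ variable belongs to $\mathcal P_\psi$. Hence $\omega_s(r)\le\omega$.

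Divide the budget and the failure probability equally among the $S+1$ pieces. This replaces $r$ by at most $2(S+1)r$. If the shares of the budget are too small to use, the bounds below hold trivially, as in Section 8.2.

*Distortion measures.* Here $\rho(X\wedge2^S)$ is the sum over $s$ of the functional (4) with integrand $\varphi_s$, applied to $f_s(X)$. By Theorem 5 and (2), the total error is at most $C(S+1)^2\omega\log^{9/2}n$.

*Coherent measures.* Apply Proposition 3 to each $f_s(X)$, restricting the estimate to laws with mass at most $p_s$ on $(0,1]$. Realize the true pieces $X_s$ and the estimated pieces $\hat X_s$ as nonincreasing functions of one uniform $U$. The output is $\rho(\sum_sa_s\hat X_s)$.

With $V$ as in (8), put $V_s=V\mathbb 1\{U\le p_s\}$. For $p\le p_s$, (9) gives
$$\mathrm{CVaR}_p(\hat X_s)\le\mathrm{CVaR}_p(X_s)+\mathrm{CVaR}_p(V_s).$$
This extends to $p>p_s$, because all three variables vanish on $\{U>p_s\}$. Sum over $s$, use coherence, and argue as in (10) to get
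$$\rho\Big(\sum_sa_s\hat X_s\Big)-\rho(X\wedge2^S)\le\sum_{s,k}c_ka_sw(4^{-k}\wedge p_s)\le(K+2)\sum_s\omega_s(2^{-K}).$$
The reverse difference is bounded in the same way. By (2), the right side is at most $C(S+1)^2\omega\log^{7/2}n$. $\blacksquare$

### 8.4 Proofs of the claims in Section 7

#### Proof of Theorem 8(a)

Let $Z_l$ be the average of the first $4^l$ draws of a scenario, clipped to $[0,1]$, and let $Z_{-1}=0$. Then $\mathbb E|Z_l-X|\le2^{-l}$ and $\mathbb E|Z_l-Z_{l-1}|\le3\cdot2^{-l}$.

For $l=0,\dots,J$, average $\mathbb 1\{Z_l>x\}-\mathbb 1\{Z_{l-1}>x\}$ over $N_l=\lceil2^{J+3(J-l)/2}\rceil$ new scenarios. Let $\hat S(x)$ be the sum of these averages. The cost is at most $C8^J$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\int_0^1|\hat S-\bar F|\,dx\le2^{-J}+\sum_l\sqrt{3\cdot2^{-l}/N_l}\le C2^{-J}.$$
Replacing $\hat S$ by a nearest survival function in $L^1[0,1]$ at most doubles the error. $\blacksquare$

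#### Proof of Theorem 8(b)

**Codes.** Let $k\ge4$ be a power of $4$. A Hamming ball of radius $k/10$ has at most $2^{0.47k}$ points. By a union bound over a random matrix, there is a binary $(k/2)\times k$ matrix whose nontrivial row combinations all have weight above $k/10$. Let $\mathcal C_k$ be its kernel.

Since $|\mathcal C_k|=2^{k/2}$, the balls of radius $k/10$ around $\mathcal C_k$ do not cover the cube. So some coset $\mathcal C_k'$ is at distance more than $k/10$ from $\mathcal C_k$. Under the uniform law on either set, any $\lfloor k/10\rfloor$ coordinates are independent and uniform. We identify bits with signs.

**The risk measure.** Let $z$ interpolate linearly the values $0,\frac14,0,-\frac14,0$ at the points $0,\frac14,\frac12,\frac34,1$. For $\sigma\in\{\pm1\}^k$, define
$$Q_\sigma(u)=u+\frac{\sigma_i}k\,z(ku-i),\qquad u\in\Big[\frac ik,\frac{i+1}k\Big],\quad 0\le i<k.$$
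This is the quantile function of a law $F_\sigma\in\mathcal P_1$ with mean $1/2$. Put
$$D(F)=\inf\Big\{\|F^{-1}-aQ_\tau-m\|_{L^1}:\ a\ge0,\ m\in\mathbb R,\ \tau\in\textstyle\bigcup_k\mathcal C_k\Big\}.$$
Then $D$ is 1-Lipschitz in $W_1$, translation invariant and positively homogeneous.

For $\kappa<1$, take $\rho=D^\kappa$. For $\kappa=1$, take $\rho(X)=\mathbb EX+D(X)$. The latter is monotone, because the $W_1$ distance between stochastically ordered laws equals the difference of their means.

Clearly $D(F_\sigma)=0$ for $\sigma\in\mathcal C_k$. We claim that $D(F_\sigma)\ge1/(240k)$ for $\sigma\in\mathcal C_k'$.

Let $y$ take the values $-\frac13,1,-1,\frac13$ on the four quarters of $[0,1]$. It is orthogonal to affine functions, and $\int yz=1/24$. Define
$$T_i(Q)=\int_{i/k}^{(i+1)/k}Q(u)\,y(ku-i)\,du,$$
so that $\|Q\|_{L^1}\ge\sum_i|T_i(Q)|$.

If $\tau$ has length $k$, then $T_i(Q_\tau)=\tau_i/(24k^2)$. Otherwise $T_i(Q_\tau)=0$. Indeed, a shorter $\tau$ gives a function that is affine on the cell, while a longer one gives a perturbation that integrates to zero on each quarter of the cell.

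For $\sigma\in\mathcal C'_k$ and any admissible $a,m,\tau$, it follows that $|T_i(Q_\sigma-aQ_\tau-m)|\ge1/(24k^2)$ for at least $k/10$ indices. This proves the claim.

**Indistinguishability.** Attach to each index $i$ a stream of i.i.d. $N(\sigma_i/(4k),1)$ variables. Generate a scenario from a uniform $U$. If $U$ falls in cell $i$, put $t=4z(kU-i)\in[-1,1]$. Answer each draw by
$$U+t\xi+\sqrt{1-t^2}\,\xi',$$
where $\xi$ is the next unused entry of stream $i$, and $\xi'$ is a fresh standard normal variable. This reproduces the Gaussian simulator for $F_\sigma$.

Let $N=\lfloor k^2/2500\rfloor$. The two possible laws of the first $N$ entries of a stream are within total variation $\sqrt N/(5k)\le1/250$. These entries can therefore be generated without reading $\sigma_i$, except on an event of probability at most $1/250$ that is independent of $\sigma$. By Markov's inequality, with probability at least $0.92$ this exception occurs for at most $k/20$ streams.

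Choose the smallest $k$ with $Nk/20\ge n$, so that $k\le Cn^{1/3}$. At most $k/20$ streams are used beyond their first $N$ entries.

Thus, on an event of probability at least $0.92$ that is independent of $\sigma$, the whole experiment is a randomized decision tree reading at most $k/10$ signs. Such a tree has the same output law under the uniform priors on $\mathcal C_k$ and $\mathcal C_k'$. Every test between the priors therefore errs with probability at least $0.46$ under one of them. The values of $\rho$ under the two priors are separated by $(240k)^{-\kappa}$, which proves the result. $\blacksquare$

#### Proof of Theorem 9

**The weight.** For $j\ge1$, call an index $i$ *marked* if $[i2^{-j},(i+1)2^{-j}]\subset[\frac1{j+1},\frac1j]$. On each such interval put $w(p)=p+\operatorname{dist}(p,2^{-j}\mathbb Z)$, and elsewhere put $w(p)=p$. This weight is nondecreasing and 2-Lipschitz.

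Let $k=2^j$ be the least power of $2$ with $k^3\ge n$. For large $n$, the number $k'$ of marked indices is at least $k/(2j^2)$.

For $0\le i<k$, let $x_i=1-(i+\frac12)/k$. Let $F_\sigma$ put masses $(1\pm\sigma_i)/(2k)$ at $x_i\pm1/(4k)$, where $\sigma_i\in[-1,1]$ for marked $i$ and $\sigma_i=0$ otherwise. Between the two atoms of pair $i$, the survival function equals $(i+\frac{1+\sigma_i}2)/k$. Elsewhere it does not depend on $\sigma$. Hence
$$\rho(F_\sigma)=\text{const}+\frac1{4k^2}\sum_i(\sigma_i-|\sigma_i|).$$

**The priors.** There are two laws on $[-1,1]$ whose moments agree up to order $j$ and whose first absolute moments differ by at least $c/j$ (Lepski et al., 1999; Cai and Low, 2011). Draw the marked $\sigma_i$ i.i.d. from one or the other.

The two prior means of $\rho$ differ by some $G\ge ck'/(jk^2)\ge c/(j^3k)$. The prior standard deviations are at most $\sqrt{k'}/(4k^2)=o(G)$. It remains to show that the two laws of the data are within total variation $o(1)$.

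**Indistinguishability.** Condition on the inner sample sizes $m_t$, which satisfy $\sum_tm_t\le n$. Reveal the pair to which each scenario belongs. These labels are i.i.d. uniform whatever $\sigma$ is, and given the labels, different pairs are independent.

For a scenario $t$ in pair $i$, the likelihood ratio with respect to $\sigma_i=0$ is $1+\sigma_ig_t$, where
$$g_t=\tanh\Big(\frac1{4k}\sum_{l\le m_t}(Z_{t,l}-x_i)\Big)$$
and the $Z_{t,l}$ are its draws. Under $\sigma_i=0$, the $g_t$ are independent and centered. With $s=m_t/(16k^2)$,
$$\gamma_t:=\mathbb Eg_t^2\le\min\{1,s+s^2\}\le2s.$$
Hence $\sum_t\gamma_t\le k$.

Expand $\prod_t(1+\sigma_ig_t)$ over the scenarios in pair $i$, and average over each prior. The terms of degree at most $j$ cancel in the difference. The remaining terms are orthogonal, with coefficients at most $2$ in absolute value.

The squared total variation for pair $i$ is therefore at most $\sum_{|R|>j}\prod_{t\in R}\gamma_t$, where $R$ ranges over sets of scenarios in that pair. Its average over the labels is at most
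$$\sum_{d>j}\frac1{d!}\Big(\frac1k\sum_t\gamma_t\Big)^d\le\frac1{j!}.$$
Summing over the pairs, the total variation is at most $2^j/\sqrt{j!}=o(1)$.

An estimator with error below $G/4$ with probability above $0.6$ for every $F_\sigma$ would give a test whose two error probabilities sum to at most $0.8+o(1)$. This is a contradiction. $\blacksquare$

## 9 Conclusions

For each coherent or rank-dependent risk measure, simulation noise costs only logarithmic factors, and the Hellinger modulus of the exact-sample problem gives the optimal nested error. Convex measures are controlled by the CVaR curve, while rank-dependent measures can be assembled from a few adaptively chosen pieces of the distribution function. A general Wasserstein-Lipschitz measure allows neither shortcut, and can be as hard to estimate as the whole distribution. We have not optimized the logarithmic factors, and their exact order remains open.
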